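\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lay}{\operatorname{L}}

\begin{document}

\title{\bf Layers and marked points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jardine's stability theorem for the layers of the HDBSCAN hierarchy compares a finite metric space $Y$ with a subset $X$ of marked points. It assumes that their spaces of $k+1$ distinct points are at Hausdorff distance less than $r$. We determine how large $|Y|/|X|$ can be when the first layer parameter of $X$ is at least $\lambda r$.

For $\lambda\geq 2$ the answer is $k^{1/\lfloor\lambda/2\rfloor}$ up to an absolute constant factor, and $X=Y$ is forced exactly when $k\leq 2\lfloor\lambda\rfloor-2$. If one assumes only that there are $2r$-interleavings at all densities up to $k$ which move points by less than $r$, then the optimal exponent for fixed $\lambda\geq 3$ is $1/(\lfloor\log_2(\lambda+1)\rfloor-1)$. Under Jardine's hypothesis, with $\lambda\geq3$ and $k\geq2\lambda$, we also find the logarithm of the largest ratio in each $\R^n$, up to absolute constant factors.
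\end{abstract}

\section*{Introduction}

Suppose that $X$ is a finite metric space with more than $k$ points, where $k\geq1$. The degree Rips complex $L_{s,k}(X)$ has a vertex for each point of $X$ with at least $k$ other points within distance $s$. Its simplices are the sets of vertices of diameter at most $s$.

The path components of these complexes, as $s$ varies, form the HDBSCAN hierarchy. A {\it layer point} is a pair $(t,C)$ in which $C\subset X$ is the vertex set of a component at parameter $t$, but at no smaller parameter. Layer points form a poset $\Lay_k(X)$, and the numbers $t_1<t_2<\cdots$ which occur in them are the {\it layer parameters}. In particular, $t_1=t_1(X)$ is the scale at which the hierarchy begins.

Write $X^k_{dis}$ for the space of $(k+1)$-tuples of distinct points of $X$, with the maximum metric. The stability results of Jardine \cite{layers} concern inclusions $X\subset Y$ such that
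\begin{equation}\label{hyp}
 d_H(X^k_{dis},Y^k_{dis})<r .
\end{equation}
They compare $\Lay_k(X)$ with $\Lay_k(Y)$ up to a shift of $2r$. Corollary 15 of \cite{layers} says that $\Lay_k(X)$ is a retract of $\Lay_k(Y)$ if, in addition,
\begin{equation}\label{gap}
 r<t_1\quad\text{and}\quad t_{i+1}-t_i>2r\ \text{ for all } i.
\end{equation}
The application proposed there is to fix a set $X$ of marked points, take $r$ small enough for (\ref{gap}), and then enlarge $X$ to a space $Y$ which satisfies (\ref{hyp}).

This paper asks how far such an enlargement can go. Equivalently, what fraction of a data set has to be marked?
\medskip

The answer depends on the size of $r$ relative to $t_1$. Say that $X\subset Y$ is {\it $(k,\lambda)$-admissible} if there is an $r>0$ such that (\ref{hyp}) holds and $t_1(X)\geq\lambda r$. Write $\rho(k,\lambda)$ for the supremum of $|Y|/|X|$ over all such pairs, and $\rho_n(k,\lambda)$ for the supremum over pairs in Euclidean space $\R^n$. These numbers are infinite if $\lambda<2$, when the shift $2r$ is allowed to exceed $t_1$ (Remark \ref{small}).

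Suppose that $\lambda\geq2$. Theorem \ref{rigid} of Section 1 says that $\rho(k,\lambda)=1$ if and only if $k\leq2\lfloor\lambda\rfloor-2$. Thus a small enough $r$ leaves no room for any new point: if $k=10$ and $r\leq t_1/6$, then $Y=X$. Theorem \ref{exponent} gives the growth rate in $k$:
\begin{equation*}
 \tfrac1{256}\,k^{1/h}\leq\rho(k,\lambda)\leq k^{1/h},\qquad h=\lfloor\lambda/2\rfloor .
\end{equation*}

One can try to do better by weakening (\ref{hyp}). Its role is to supply maps $\theta:L_{s,j}(Y)\to L_{s+2r,j}(X)$ that move vertices by less than $r$, and it does so for all $s$ and all $j\leq k$ \cite{persist}. Let $\rho^{\ast}(k,\lambda)$ be the supremum of $|Y|/|X|$ when (\ref{hyp}) is replaced by the bare existence of these maps. Theorem \ref{weak} of Section 2 says that, for $\lambda\geq3$,
\begin{equation*}
 c_\lambda\,k^{1/g}\leq\rho^{\ast}(k,\lambda)\leq g\,k^{1/g},\qquad g=\lfloor\log_2(\lambda+1)\rfloor-1,
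\end{equation*}
where $c_\lambda>0$ depends only on $\lambda$. A better hypothesis can therefore raise the exponent from about $2/\lambda$ to about $1/\log_2\lambda$, and no hypothesis that yields the same maps can raise it further.
\medskip

Sections 3 and 4 return to (\ref{hyp}), and give estimates that are uniform in all parameters. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ will always hide positive absolute constants, and $\log$ is the natural logarithm. Theorem \ref{uniform} says that if $\lambda\geq3$, $k\geq2\lambda$ and $n\geq1$, then $\log\rho(k,\lambda)\asymp\lambda^{-1}\log(k/\lambda)$, while
\begin{equation}\label{Phi}
 \log\rho_n(k,\lambda)\asymp\Phi_n(k,\lambda):=\frac1\lambda
 \sqrt{\min\Big\{n,\log\frac k\lambda\Big\}\cdot\min\Big\{n,\frac{\log k}{\log\lambda}\Big\}} .
\end{equation}
For $k\geq\lambda^2$ there are three regimes. The quantity $\Phi_n$ is of order $n/\lambda$ up to dimension $\log k/\log\lambda$. It then grows like $\sqrt n$ up to dimension $\log k$. After that it stays below its counterpart for general metric spaces by a factor of order $\sqrt{\log\lambda}$.

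The upper bounds do not use the gaps in (\ref{gap}). Section 5 shows that imposing (\ref{gap}) does not improve them for general metric spaces, or for Euclidean data of unrestricted dimension with $k\geq4\lambda$. We do not prove this last statement in a fixed dimension.
\medskip

We know of no earlier bounds for $|Y|/|X|$ under (\ref{hyp}). The closest work is that of Adamyk \cite{adamyk}, who compares $\Lay_k(Y)$ with $\Lay_0(X)$ for a sample $X$. The stability theorems of Blumberg and Lesnick \cite{BL} and of Rolle and Scoccola \cite{RS} use normalized densities. All of these let the density parameter change, so the present bounds do not restrict them.

Several tools are borrowed. Condition (\ref{hyp}) is a restricted Hall condition of the kind that defines combinatorial batch codes, where graphs of large girth are also a source of examples \cite{PSW}. Ball growing goes back to Awerbuch \cite{awerbuch}, and volume comparisons like ours are standard for random partitions of metric and normed spaces \cite{MN,naor}. Lemma \ref{chain} is a form of the chaining argument of \cite{GRR,fernique}, and the Gaussian integral to which it is applied is a weighted Wills functional \cite{vitale}.

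\section{Marked points}

Write $B_X(y,u)=\{x\in X : d(x,y)<u\}$. The inequality $t_1(X)\geq\lambda r$ means that
\begin{equation}\label{balls}
 |B_X(x,\lambda r)|\leq k\quad\text{for all }x\in X.
\end{equation}
For $y\in Y$ set $N(y)=B_X(y,r)$, and for $S\subset Y$ set $N(S)=\bigcup_{y\in S}N(y)$.

\begin{lemma}\label{hall}
Condition (\ref{hyp}) holds if and only if $|S|\leq|N(S)|$ for every $S\subset Y$ with $|N(S)|\leq k$.
\end{lemma}

\begin{proof}
Condition (\ref{hyp}) says that, for any $k+1$ distinct points $y$, the sets $N(y)$ have distinct representatives. By Hall's marriage theorem, this means that $|N(S)|\geq|S|$ whenever $|S|\leq k+1$. Equivalently, $|N(S)|\geq\min\{|S|,k+1\}$ for all $S$.
\end{proof}

\begin{theorem}\label{rigid}
Suppose that $\lambda\geq2$. If $k\leq2\lfloor\lambda\rfloor-2$, then every $(k,\lambda)$-admissible pair has $X=Y$. Otherwise, $\rho_1(k,\lambda)\geq1+1/(k+1)$.
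\end{theorem}

\begin{proof}
Set $a=\lfloor\lambda\rfloor$. Suppose that $k\leq2a-2$ and that $y\in Y\setminus X$. Join two points of $X\cup\{y\}$ if their distance is less than $r$, and let $S$ be the component of $y$. Then $N(S)=S\setminus\{y\}$, so that $|S|\geq k+2$ by Lemma \ref{hall}.

Choose a subtree of this graph which contains $y$ and has $k+2$ vertices. Its diameter is at most $2a-1$, so it has two vertices that are each within $a$ edges of all the others: take the two centres if the diameter is odd, and the centre and a neighbour if it is even. One of the two is a point $x\in X$. Then $|B_X(x,ar)|\geq k+1$, contrary to (\ref{balls}).

If $k\geq2a-1$, take $Y=\{0,1,\dots,k+1\}\subset\R$, $X=Y\setminus\{a\}$ and $r=(a+1)/\lambda>1$. The monotone bijection from any $k+1$ points of $Y$ onto $X$ moves points by at most $1$, which gives (\ref{hyp}). Each $x\in X$ is at distance at least $a+1=\lambda r$ from one of $0$ and $k+1$, which gives (\ref{balls}).
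\end{proof}

\begin{remark}\label{small}
Suppose that $\lambda<2$, and take $r=1$ and $\lambda/2<b<1$. Let $X\subset\R$ consist of $k+1$ points, in two non-empty groups very close to $b$ and $-b$. Every point $y$ close to $0$ has $N(y)=X$, so any number of such points can be added. Thus $\rho_1(k,\lambda)=\infty$.
\end{remark}

For subsets $A\subset W\subset X$, write $A^+$ for the set of points of $W$ at distance less than $2r$ from $A$.

\begin{lemma}\label{carve}
Suppose that (\ref{hyp}) holds, and that every non-empty $W\subset X$ has a non-empty subset $A$ with $|A^+|\leq\min\{k,\gamma|A|\}$. Then $|Y|\leq\gamma|X|$.
\end{lemma}

\begin{proof}
Set $Y_W=\{y\in Y : N(y)\subset W\}$. We show that $|Y_W|\leq\gamma|W|$ by induction on $|W|$. The set $Y_\emptyset$ is empty. Given $W\neq\emptyset$, choose $A$ as in the statement and put $S=Y_W\setminus Y_{W\setminus A}$. For $y\in S$, the set $N(y)$ lies in $W$, meets $A$, and has diameter less than $2r$. Hence $N(S)\subset A^+$, and $|S|\leq\gamma|A|$ by Lemma \ref{hall}. Now apply the inductive assumption to $W\setminus A$.
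\end{proof}

\begin{theorem}\label{exponent}
Suppose that $\lambda\geq2$, and set $h=\lfloor\lambda/2\rfloor$. Then
\begin{equation*}
 \tfrac1{256}\,k^{1/h}\leq\rho(k,\lambda)\leq k^{1/h}.
\end{equation*}
If $k\geq\lambda$, then also $\rho(k,\lambda)\leq(4k/\lambda)^{8/\lambda}$.
\end{theorem}

\begin{proof}
Given $x\in W\subset X$, set $A_0=\{x\}$ and $A_{i+1}=A_i^+$. Then $|A_h|\leq k$ by (\ref{balls}), so one of the ratios $|A_{i+1}|/|A_i|$ with $i<h$ is at most $k^{1/h}$. If none of these ratios is $1$, then $|A_j|\geq j+1>\lambda/4$ for $j=\lfloor\lambda/4\rfloor$. Since $h-j\geq\lambda/8$, one of the ratios is in any case at most $(4k/\lambda)^{8/\lambda}$ when $k\geq\lambda$. Lemma \ref{carve} gives both upper bounds.

For the lower bound, we can assume that $\Delta=\lfloor k^{1/h}/256\rfloor$ is positive. There is a finite connected $(2\Delta+2)$-regular graph with no cycle of length at most $k$ \cite{ES}. Its vertex set $X$ has more than $k$ points. By Petersen's theorem for regular graphs of even degree, $X$ is covered by vertex-disjoint cycles. Orient these cycles, and subdivide each of the other $\Delta|X|$ edges by one new vertex. Let $Y$ be the vertex set of the result, with the path metric, so that $|Y|=(\Delta+1)|X|$. Set $r=(2h+2)/\lambda>1$.

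Suppose that $S\subset Y$ and $|N(S)|\leq k$. Assign to each old vertex in $S$ its outgoing cycle edge, and to each new vertex in $S$ the edge that it subdivides. These are distinct edges of the original graph, with both ends in $N(S)$. The set $N(S)$ spans a forest, so $|S|\leq|N(S)|$. This proves (\ref{hyp}).

Each point of $B_X(x,2h+2)$ is reached from $x$ along at most $2h+1$ original edges, of which at most $h$ are subdivided. There are fewer than $2^{2h+2}$ possible sequences of edge types, and each is followed by at most $2^{2h+1}(2\Delta)^h$ walks. The ball therefore has at most $8(32\Delta)^h\leq k$ points, which proves (\ref{balls}).
\end{proof}

\section{Interleavings}

Consider the following condition on $X\subset Y$ and $r>0$:
\begin{itemize}
\item[(I)] for all $s\geq0$ and $0\leq j\leq k$, every vertex of $L_{s,j}(Y)$ is at distance less than $r$ from a vertex of $L_{s+2r,j}(X)$.
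\end{itemize}
It follows from (\ref{hyp}): extend a vertex and $j$ of its neighbours to a tuple of $k+1$ distinct points, and approximate that tuple in $X$. The proofs of Theorem 6 and Corollary 9 of \cite{persist} use only this consequence of (\ref{hyp}) to build homotopy commutative diagrams
\begin{equation*}
 \xymatrix{
 L_{s,j}(X)\ar[r]\ar[d] & L_{s+2r,j}(X)\ar[d]\\
 L_{s,j}(Y)\ar[r]\ar[ur]^{\theta} & L_{s+2r,j}(Y)
 }
\end{equation*}
for $j\leq k$, in which $\theta$ moves vertices by less than $r$. Conversely, the existence of such maps $\theta$ implies (I). The number $\rho^{\ast}(k,\lambda)$ is thus the supremum of $|Y|/|X|$ over the pairs with $|X|>k$ that satisfy (I) and (\ref{balls}) for some $r$.

In this section $\lambda\geq3$ and $g=\lfloor\log_2(\lambda+1)\rfloor-1$. Set $u_i=2^{i+2}-3$, so that
\begin{equation*}
 u_0=1,\qquad u_{i+1}=2u_i+3,\qquad u_{g-1}+2\leq\lambda<u_g+2 .
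\end{equation*}

\begin{lemma}\label{weakupper}
Conditions (I) and (\ref{balls}) imply that $|Y|\leq g\,k^{1/g}|X|$.
\end{lemma}

\begin{proof}
Rescale so that $r=1$. Suppose that $x\in X$ and $0\leq i<g$. Then $x$ is a vertex of $L_{s,j}(Y)$ for some $s<u_i$, where $j=\min\{|B_Y(x,u_i)|-1,k\}$. By (I) there is an $x'\in X$ with $d(x,x')<1$ and $|B_X(x',u_i+2)|\geq j+1$. Condition (\ref{balls}) forces $j<k$, and so
\begin{equation}\label{compare}
 |B_Y(x,u_i)|\leq|B_X(x',u_i+2)|\leq k .
\end{equation}

The {\it type} of $y\in Y$ is the largest $i<g$ such that $|B_X(y,u_i)|\geq k^{i/g}$. It exists, since $B_X(y,1)\neq\emptyset$ by the case $j=0$ of (I). Let $Y_i$ be the set of points of type $i$, and count the pairs $(y,x)\in Y_i\times X$ with $d(y,x)<u_i$.

Each $y\in Y_i$ is in at least $k^{i/g}$ pairs. We claim that each $x$ is in at most $k^{(i+1)/g}$ pairs. For $i=g-1$ this is (\ref{compare}). If $i<g-1$ and $x$ is paired with $y$, then
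\begin{equation*}
 B_X(x',u_i+2)\subset B_X(y,2u_i+3)=B_X(y,u_{i+1}).
\end{equation*}
The last set has fewer than $k^{(i+1)/g}$ points because $y$ has type $i$, and the claim again follows from (\ref{compare}). Thus $|Y_i|\leq k^{1/g}|X|$ for each of the $g$ types.
\end{proof}

\begin{lemma}\label{weaklower}
Suppose that $\Delta\geq1$ is an integer and that $k\geq5\lambda\Delta^g$. Then there is a pair which satisfies (I) and (\ref{balls}), with $|X|=k+1$ and $|Y\setminus X|=\Delta^{g+1}$.
\end{lemma}

\begin{proof}
Set $H=u_{g+1}$, and observe that $H-1\leq4\lambda$. Form a tree with its root at level $H$ and its leaves at level $0$. A node of positive level has $\Delta$ children if its level is one of $u_0,\dots,u_g$, and has one child otherwise. Place points as follows.
\begin{itemize}
\item[1)] Each of the $\Delta^{g+1}$ leaves carries one point of $Y\setminus X$.
\item[2)] A node with level in $[u_i,u_{i+1})$, $0\leq i\leq g$, carries $\Delta^i$ points of $X$. Each of the levels $1,\dots,H-1$ then carries $\Delta^g$ points.
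\item[3)] A path with two extra nodes, of levels $0$ and $-1$, is hung from one node of level $1$. Each extra node carries one point of $X$.
\item[4)] The root carries enough points of $X$ to make $|X|=k+1$. There is at least one, since $(H-1)\Delta^g+2\leq k$.
\end{itemize}
The distance between distinct points is the number of edges between their nodes, or $1$ if they share a node. Set $r=(u_g+2)/\lambda>1$. Two points of $X$ are at distance $H+1=2\lambda r$, so no ball $B_X(x,\lambda r)$ is all of $X$. This is (\ref{balls}).

To prove (I), take $y\in Y$ of level $l$ and an integer $s\geq0$. Let $x\in X$ be a point at the parent of the node of $y$, or let $x=y$ if $y$ is at the root. Write $P$ for the set of points of $Y$ within $s$ edges of $y$, and $P'$ for the set of points of $X$ within $s+2$ edges of $x$. It suffices to show that $|P'|\geq|P|$ or $P'=X$; for a real parameter one then takes the integer part.

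We have $P\cap X\subset P'$, so we can assume that $P\setminus X\neq\emptyset$. Let $a$ be the highest level reached by a path from $y$ to a point of $P\setminus X$. Then $s\geq2a-l\geq l$, and all of $P\setminus X$ lies at or below a single node of level $a$.

Suppose that $s+l+3<H$, and choose $i\leq g$ with $u_i\leq s+l+3<u_{i+1}$. Then $2a+3<2u_i+3$, so $a<u_i$ and $|P\setminus X|\leq\Delta^i$. The ancestor of $y$ at level $s+l+3$ carries $\Delta^i$ points of $P'\setminus P$. Hence $|P'|\geq|P|$.

Suppose instead that $s+l+3\geq H$. If $y$ is at the root, then $s\geq H$ and $P'=X$. Otherwise, the ancestors of $x$ are within $H-l-1\leq s+2$ edges of it. Every other node is reached by going up to a level at most $\max\{l+1,u_g\}$, and then down to a level at least $-1$. This takes at most $\max\{l+2,2u_g-l\}\leq s+2$ edges, because $2u_g=H-3$. Hence $P'=X$.
\end{proof}

For $k\geq5\lambda$, take $\Delta=\lfloor(k/5\lambda)^{1/g}\rfloor$ in Lemma \ref{weaklower}. For smaller $k$, use the bound $\rho^{\ast}\geq1$. Together with Lemma \ref{weakupper}, this gives:

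\begin{theorem}\label{weak}
Suppose that $\lambda\geq3$, and set $g=\lfloor\log_2(\lambda+1)\rfloor-1$. There is a number $c_\lambda>0$ such that, for all $k\geq1$,
\begin{equation*}
 c_\lambda\,k^{1/g}\leq\rho^{\ast}(k,\lambda)\leq g\,k^{1/g}.
\end{equation*}
\end{theorem}

\begin{remark}
The intermediate densities in (I) are needed for the upper bound. Let $Y$ consist of $k+1$ groups of $k$ points, with distance $r/2$ within a group and $\lambda r$ between groups. Let $X$ have one point from each group. Then (\ref{balls}) holds, and so do the cases $j=0$ and $j=k$ of (I), but $|Y|=k|X|$.
\end{remark}

\section{Euclidean data}

We now prove the upper bound in (\ref{Phi}). In low dimensions it is a comparison of volumes.

\begin{lemma}\label{volume}
If $\lambda>2$, then $\rho_n(k,\lambda)\leq(1-2/\lambda)^{-n}$.
\end{lemma}

\begin{proof}
For each $z\in\R^n$, the set $B_X(z,\lambda r/2)$ has at most $k$ points by (\ref{balls}). Lemma \ref{hall} gives $|B_Y(z,\lambda r/2-r)|\leq|B_X(z,\lambda r/2)|$. Integrate over $z$.
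\end{proof}

In higher dimensions, balls are replaced by level sets of weighted Gaussian functions. Suppose that $W\subset\R^n$ is finite and non-empty, and write $B=B_W$. For $y\in W$ and $s>0$, set
\begin{equation*}
 \beta_s(y)=\sum_{j\geq0}2^{-j}\sqrt{\log\frac{|B(y,4s)|}{|B(y,2^{-j}s)|}} .
\end{equation*}
Let $G$ be a standard Gaussian vector in $\R^n$.

\begin{lemma}\label{chain}
For $x\in W$ and $s>0$ there are a point $c\in\R^n$ and a function $Z\geq0$ of $G$ such that
\begin{equation*}
 |\langle G,y-c\rangle|\leq16s\,(Z+\beta_s(y))\quad\text{for all }y\in B(x,s).
\end{equation*}
Further, $\E e^{Z^2}\leq\sqrt2$, and $\E e^{aZ}\leq e^{a+a^2}$ for all $a>0$.
\end{lemma}

\begin{proof}
Let $c$ be the barycentre of $U=B(x,2s)$. Put $\gamma_{uv}=\langle G,u-v\rangle/\|u-v\|$, with $\gamma_{uu}=0$, and let $e^{Z^2}$ be the average of $e^{\gamma_{uv}^2/4}$ over $U\times U$. Then $\E e^{Z^2}\leq\sqrt2$. For $\epsilon=\min\{a,1\}$ we have $aZ\leq\epsilon Z^2+a^2/(4\epsilon)$, and so
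\begin{equation*}
 \E e^{aZ}\leq2^{\epsilon/2}e^{a^2/(4\epsilon)}\leq e^{a+a^2}.
\end{equation*}

Given $y\in B(x,s)$, set $U_{-1}=U$ and $U_j=B(y,2^{-j}s)$ for $j\geq0$. These sets decrease, and their barycentres $c_j$ are eventually equal to $y$. The number $\langle G,c_j-c_{j-1}\rangle$ is the average of $\|u-v\|\gamma_{uv}$ over $U_j\times U_{j-1}$, where $\|u-v\|\leq4\cdot2^{-j}s$.

The average of $e^{\gamma_{uv}^2/4}$ over this product is at most $e^{Z^2}|U|^2/|U_j|^2$. By Jensen's inequality, the average of $|\gamma_{uv}|$ is at most $2Z+2\sqrt{2\log(|U|/|U_j|)}$. Sum over $j$, using $U\subset B(y,4s)$.
\end{proof}

We rescale so that $2r=1$. Then $A^+$ consists of the points of $W$ at distance less than $1$ from $A$.

\begin{lemma}\label{gauss}
Suppose that $|B(x,m)|\leq k$ for all $x\in W$. Set
\begin{equation*}
 \omega=\min\{m,k/m\},\qquad\Lambda=\log(k/m),\qquad D=\min\{n,\Lambda\},
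\end{equation*}
and suppose that $\omega\geq256$ and $n\geq\Lambda/\log\omega$. Then there is a non-empty $A\subset W$ with $|A^+|\leq k$ and
\begin{equation*}
 \log\frac{|A^+|}{|A|}\lesssim\frac1m\sqrt{\frac{D\Lambda}{\log\omega}} .
\end{equation*}
\end{lemma}

\begin{proof}
Join points of $W$ at distance less than $1$. If the component of some $x$ lies in $B(x,m)$, take it for $A$. Otherwise each $x$ starts a path which leaves $B(x,m)$, and the first $\lfloor u\rfloor+1$ points of that path show that
\begin{equation}\label{linear}
 |B(x,u)|\geq u\quad\text{for }0<u\leq m.
\end{equation}
In particular,
\begin{equation}\label{top}
 \beta_{m/4}(y)\leq\sqrt\Lambda\,\sum_{j\geq0}2^{-j}\sqrt{j+3}\leq4\sqrt\Lambda .
\end{equation}

\noindent
1)\ We choose a scale. The powers $s$ of $2$ in $[m/\omega,m/\sqrt\omega]$ are integers with $s\leq m/16$, and there are at least $\frac12\log\omega$ of them.

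Fix $y$ and $j$, and sum $\log(|B(y,4s)|/|B(y,2^{-j}s)|)$ over these $s$. Each dyadic increment of $\log|B(y,\cdot)|$ is counted at most $j+2$ times. By (\ref{linear}), the increments involved add up to at most $\log(2^j\omega k/m)\leq(j+2)\Lambda$. The Cauchy--Schwarz inequality now gives
\begin{equation*}
 \sum_s\beta_s(y)^2\leq2\sum_{j\geq0}2^{-j}(j+2)^2\Lambda=44\Lambda .
\end{equation*}
We can therefore fix $s$ so that $\beta=\beta_s$ and its mean $\bar\beta$ over $W$ satisfy
\begin{equation}\label{beta}
 \beta(y)\leq7\sqrt\Lambda\ \text{ for all }y,\qquad\bar\beta\leq10\sqrt{\Lambda/\log\omega}.
\end{equation}

\noindent
2)\ Set $\kappa=20000$, $\eta=m/(\kappa\sqrt D)$ and $a=16s/\eta$, so that $a\leq16\kappa\sqrt{D/\omega}$. Let $\varphi$ be the density of $\eta G$. For $z\in\R^n$ and $\tau>0$, put
\begin{equation*}
 f_z(y)=\varphi(z-y)e^{-a\beta(y)},\qquad E=E(z,\tau)=\{y\in W : f_z(y)\geq\tau\}.
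\end{equation*}
For $C\subset W$, let $\widetilde C$ be the set of points of $W$ at distance less than $s$ from $C$. Integrals of cardinalities are taken with respect to $dz\,d\tau$. We have
\begin{equation*}
 \int|E|=\sum_{y\in W}e^{-a\beta(y)}\geq|W|e^{-a\bar\beta},\qquad
 \int|\widetilde E|=\sum_{x\in W}\int\max_{y\in B(x,s)}f_z(y)\,dz .
\end{equation*}
In the term for $x$, substitute $z=c+\eta G$, with $c$ as in Lemma \ref{chain}. For $y\in B(x,s)$,
\begin{equation*}
 f_z(y)/\varphi(z-c)\leq\exp\big(\langle G,y-c\rangle/\eta-a\beta(y)\big)\leq e^{aZ}.
\end{equation*}
Each term is thus at most $e^{a+a^2}$, and
\begin{equation}\label{R}
 \int|\widetilde E|\leq R\int|E|,\qquad\text{where }\log R=a(1+a+\bar\beta).
\end{equation}

\noindent
3)\ Split $E$ into components by joining points at distance less than $2s$. Call a component {\it small} if it lies in $B(y,m/8)$ for some $y\in W$, and let $E'$ be the union of the small components. We show that $\int|E'|\geq\frac12\int|E|$.

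Fix $y$. The normalized measure on $\{(z,\tau) : y\in E\}$ is the law of $z=y+\eta G$, $\tau=\xi f_z(y)$, where $\xi$ is uniform on $(0,1]$ and independent of $G$. With probability at least $3/4$,
\begin{equation}\label{event}
 \langle G,y'-y\rangle\leq40m\sqrt D\quad\text{for all }y'\in B(y,m/4).
\end{equation}
If $D=n$, this holds because $\|G\|\leq2\sqrt n$ with that probability. If $D=\Lambda$, apply Lemma \ref{chain} to $B(y,m/4)$. By (\ref{top}), the left side of (\ref{event}) is at most $8m(Z+4\sqrt\Lambda)$, and $Z>\sqrt\Lambda$ has probability at most $\sqrt2e^{-\Lambda}<1/4$.

The assumptions give $\Lambda\leq D\log\omega\leq D\omega$, so that $a\beta(y)\leq112\kappa D$ by (\ref{beta}). If (\ref{event}) holds and $m/8\leq\|y'-y\|<m/4$, then
\begin{align*}
 \log\frac{f_z(y')}{f_z(y)}
 &\leq\frac{\langle G,y'-y\rangle}{\eta}-\frac{\|y'-y\|^2}{2\eta^2}+a\beta(y)\\
 &\leq\kappa D\Big(40-\frac{\kappa}{128}+112\Big)<-\log4 .
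\end{align*}
If also $\xi\geq1/4$, then no such $y'$ is in $E$. Since $2s\leq m/8$, the component of $y$ is then small. This has probability at least $9/16$, and the claim follows by summing over $y$.
\medskip

\noindent
4)\ The sets $\widetilde C$ for the components $C$ of $E$ are disjoint. By (\ref{R}) and step 3),
\begin{equation*}
 \int\sum_{C\text{ small}}\big(|\widetilde C|-|C|\big)\leq(R-1)\int|E|\leq2(R-1)\int\sum_{C\text{ small}}|C| .
\end{equation*}
So some small component $C$ of some $E$ has $|\widetilde C|\leq(2R-1)|C|\leq R^2|C|$. Also $|\widetilde C|\leq k$, because $\widetilde C$ lies in a ball $B(y,m)$.

Set $C_0=C$ and $C_{i+1}=C_i^+$. Then $C_s\subset\widetilde C$, so one of the sets $A=C_i$ with $i<s$ satisfies
\begin{equation*}
 \log\frac{|A^+|}{|A|}\leq\frac{2\log R}{s}=\frac{32\kappa\sqrt D}{m}\,(1+a+\bar\beta).
\end{equation*}
Each of $1$, $a$ and $\bar\beta$ is $\lesssim\sqrt{\Lambda/\log\omega}$.
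\end{proof}

\begin{corollary}\label{euclupper}
If $\lambda\geq3$ and $k\geq2\lambda$, then $\log\rho_n(k,\lambda)\lesssim\Phi_n(k,\lambda)$.
\end{corollary}

\begin{proof}
Take $m=\lambda/2$, and define $\omega$, $\Lambda$ and $D$ as in Lemma \ref{gauss}. Then $\Lambda\asymp\log(k/\lambda)$, and $\Lambda/\log\omega=\max\{1,\Lambda/\log m\}\asymp\log k/\log\lambda$. Thus
\begin{equation*}
 \Phi_n(k,\lambda)\asymp m^{-1}\sqrt{D\min\{n,\Lambda/\log\omega\}} .
\end{equation*}
Theorem \ref{exponent} and Lemma \ref{volume} give $\log\rho_n\lesssim D/m$, which suffices if $\omega<256$ or $n<\Lambda/\log\omega$. In the remaining case, apply Lemma \ref{gauss} to each non-empty $W\subset X$, and use Lemma \ref{carve}.
\end{proof}

\section{Cubes}

The matching examples are products of subdivided cubes. We fix $\lambda\geq3$, and at first allow points to be repeated.

Suppose that $X$ is a proper subfamily of a finite family $Y$ of points in a normed space, and that $\delta>0$. In this setting, $N(S)$ denotes the members of $X$ at distance at most $\delta$ from $S$. Say that the pair is a {\it model of capacity $K$} if
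\begin{itemize}
\item[a)] $|S|\leq|N(S)|$ whenever $S\subset Y$ and $|N(S)|\leq K$, and
\item[b)] each closed ball of radius $\lambda\delta$ about a member of $X$ contains at most $K/2$ members of $X$.
\end{itemize}

\begin{lemma}\label{model}
A model of capacity $K\leq k$ gives a $(k,\lambda)$-admissible pair in the same normed space, with the same ratio $|Y|/|X|$.
\end{lemma}

\begin{proof}
Repeat every member $\lceil k/K\rceil$ times. This number is between $k/K$ and $2k/K$, so now $|N(S)|\geq\min\{|S|,k+1\}$ for all $S$, and the balls in b) have at most $k$ members. Taking $S=Y$ shows that $|X|>k$. Choose $r>\delta$ so that no distance lies in $(\lambda\delta,\lambda r]$. A small perturbation makes the points distinct, keeps the distances that were at most $\delta$ below $r$, and keeps those that exceeded $\lambda\delta$ above $\lambda r$. Then (\ref{balls}) holds, and Lemma \ref{hall} gives (\ref{hyp}).
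\end{proof}

For example, let $X=\{0,1,\dots,\lfloor6\lambda\rfloor\}$ and $\delta=1$, and form $Y$ by repeating one point. Every non-empty proper subset of $X$ has a neighbour outside it, so this is a model of capacity $6\lambda$. Theorem \ref{rigid} covers the range $2\lambda\leq k<6\lambda$, and therefore
\begin{equation}\label{line}
 \log\rho_1(k,\lambda)\gtrsim1/\lambda\quad\text{for all }k\geq2\lambda .
\end{equation}

Now suppose that $p\in\{1,2\}$, and that $q\geq q_0=160000$ is a multiple of $4$. Set $\ell=1+\lceil200\lambda q^{-1/p}\rceil$, so that $2\leq\ell\leq2\lambda$. Each edge of the cube $[0,\ell-1]^q$ has $\ell$ integer points. Let $Q$ be the disjoint union of these sets over all edges. Thus $|Q|=\ell q2^{q-1}$, and each corner is repeated $q$ times.

Give $Q^\nu\subset\R^{q\nu}$ the $p$-norm, and set $\delta=\nu^{1/p}$. For $A\subset Q^\nu$, write $A^{\ast}$ for the members of $Q^\nu$ that differ from some member of $A$ by at most $1$ in each of the $\nu$ factors. These are within $\delta$ of $A$. Put $M=\ell2^{q/2-1}$ and $\alpha=1/(4q\ell)$.

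\begin{lemma}\label{cube}
\begin{itemize}
\item[1)] Suppose that $A\subset Q$ and $1\leq|A|\leq M$, and let $V$ be the set of corners occupied by members of $A$. Then
\begin{equation*}
 |A^{\ast}|-|A|\geq\tfrac12\max\{1,\ |A|/\ell,\ q|V|/2\}.
\end{equation*}
\item[2)] Every $A\subset Q^\nu$ satisfies $|A^{\ast}|\geq M^{\nu\alpha}|A|^{1-\alpha}$.
\item[3)] A closed ball of radius $\lambda\delta$ about a member of $Q^\nu$ has at most $(\ell2^{q/10})^\nu$ members.
\end{itemize}
\end{lemma}

\begin{proof}
1)\ Let $F$ be the set of edges whose $\ell$ members are all in $A$. These edges have $v\leq2|A|/\ell\leq2^{q/2}$ endpoints, all in $V$. Any $v$ corners of a cube span at most $\frac12v\log_2v$ edges \cite{hart}, so $|F|\leq q|V|/4$.

Let $T$ be the set of edges that have a member in $A$ or an endpoint in $V$. Then $|T|\geq\max\{1,|A|/\ell,q|V|/2\}$, and so $|T\setminus F|\geq|T|/2$. Every edge in $T\setminus F$ has a member in $A^{\ast}\setminus A$. Indeed, if the edge has a member in $A$, then it has two consecutive members of which exactly one is in $A$. If it has none, take its own copy of an endpoint in $V$.
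\medskip

\noindent
2)\ Suppose that $\nu=1$. We can assume that $1\leq|A|\leq M$. Set $b=\max\{1,\ell/|A|\}\leq\ell$. By 1), $\log(|A^{\ast}|/|A|)\geq\log(1+b/(2\ell))\geq b/(4\ell)$, while $\log(M/|A|)\leq q/2+\log b\leq qb$. This is the required inequality.

For $f:Q\to[0,\infty)$, let $f^{\ast}(y)$ be the maximum of $f$ on $\{y\}^{\ast}$. The case $\nu=1$ and Minkowski's inequality give
\begin{equation*}
 \sum_yf^{\ast}(y)\geq M^\alpha\int_0^\infty|\{f>t\}|^{1-\alpha}\,dt\geq M^\alpha\Big(\sum_xf(x)^{1/(1-\alpha)}\Big)^{1-\alpha}.
\end{equation*}
Suppose that $A\subset Q\times Q^{\nu-1}$ has fibres $A_x$, and set $f(x)=|A_x|^{1-\alpha}$. The fibre of $A^{\ast}$ over $y$ contains $(A_x)^{\ast}$ for each $x\in\{y\}^{\ast}$. By induction it has at least $M^{(\nu-1)\alpha}f^{\ast}(y)$ members. Sum over $y$.
\medskip

\noindent
3)\ Choose an endpoint of each edge, and send the members of that edge to it. The resulting map from $Q^\nu$ to the corners of $[0,\ell-1]^{q\nu}$ has fibres of size at most $(q\ell)^\nu$, and moves points by at most $(\ell-1)\delta$. The images of two members at distance at most $\lambda\delta$ therefore differ in at most
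\begin{equation*}
 \nu\Big(\frac{\lambda}{\ell-1}+2\Big)^p\leq\nu\Big(\frac{q^{1/p}}{100}\Big)^p\leq\frac{q\nu}{100}
\end{equation*}
coordinates. The binary entropy of $1/100$ is less than $0.09$, so a Hamming ball of this radius has at most $2^{0.09q\nu}$ points. Finally, $q\leq2^{q/100}$.
\end{proof}

\begin{lemma}\label{product}
Suppose that $\log(k/\lambda)\geq q\nu+2(\nu-1)\log\lambda$. Then $\R^{q\nu}$, with the $p$-norm, contains a $(k,\lambda)$-admissible pair with $\log(|Y|/|X|)\geq\nu/(64\ell)$.
\end{lemma}

\begin{proof}
We construct a model and use Lemma \ref{model}. In both cases below, condition b) follows from part 3) of Lemma \ref{cube}.

Suppose that $\nu=1$. Take $X=Q$, and form $Y$ by adding $q/4$ members at each corner. Then $|Y|/|X|=1+1/(2\ell)$. Set $K=\ell2^{q/4}$, so that $K\leq M$ and $K\leq\lambda e^q\leq k$. Given a non-empty $S\subset Y$ with $|N(S)|\leq K$, let $A$ consist of the members of $Q$ that share a position with a member of $S$. Then $N(S)=A^{\ast}$, and part 1) of Lemma \ref{cube} gives $|S|\leq|A|+q|V|/4\leq|A^{\ast}|$.

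Suppose that $\nu\geq2$, and set $u=32\ell$ and $\gamma=e^{\nu/u}$. Let $X$ and $Y$ consist of $u$ and $\lfloor u\gamma\rfloor$ copies of $Q^\nu$, respectively. Since $u(\gamma-1)\geq1$, we have $|Y|/|X|\geq(1+\gamma)/2\geq\sqrt\gamma$. Set $K=u(\ell2^{q/4})^\nu$, so that $K\leq\lambda^{\nu+1}e^{q\nu}\leq k$.

Given a non-empty $S\subset Y$ with $|N(S)|\leq K$, let $A$ be its projection to $Q^\nu$. Then $u|A|\leq u|A^{\ast}|\leq|N(S)|\leq K$, so that $M^\nu/|A|\geq2^{(q/4-1)\nu}\geq e^{q\nu/8}$. Part 2) of Lemma \ref{cube} gives $|A^{\ast}|\geq\gamma|A|$, and hence $|S|\leq u\gamma|A|\leq|N(S)|$.
\end{proof}

\begin{theorem}\label{uniform}
Suppose that $\lambda\geq3$, $k\geq2\lambda$ and $n\geq1$. Then
\begin{equation*}
 \log\rho(k,\lambda)\asymp\frac{\log(k/\lambda)}{\lambda}
 \qquad\text{and}\qquad
 \log\rho_n(k,\lambda)\asymp\Phi_n(k,\lambda).
\end{equation*}
\end{theorem}

\begin{proof}
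The upper bounds are in Theorem \ref{exponent} and Corollary \ref{euclupper}. For the lower bounds, set
\begin{equation*}
 \Lambda=\log(k/\lambda),\qquad D=\min\{n,\Lambda\},\qquad D'=\min\{n,\log k/\log\lambda\}.
\end{equation*}
Then $1\leq D'\leq D+1$ and $D/D'\leq\log\lambda$. We find an admissible pair in $\R^n$, with the $p$-norm, such that
\begin{equation}\label{lower}
 \log(|Y|/|X|)\gtrsim\lambda^{-1}D^{1/p}(D')^{1-1/p}.
\end{equation}
The first statement is then the case $p=1$, $n\geq\Lambda$, and the second is the case $p=2$.

Set $c=6q_0$. If $D\leq c$, then (\ref{lower}) follows from (\ref{line}). Otherwise take
\begin{equation*}
 \nu=\lceil D'/c\rceil,\qquad q=4\lfloor D/(8\nu)\rfloor .
\end{equation*}
We have $\nu\leq3D/c$, so that $q\geq q_0$. The dimension $q\nu$ is at most $D/2$. If $\nu\geq2$, then $D'>c$, so $\log k\leq2\Lambda$ and
\begin{equation*}
 2(\nu-1)\log\lambda\leq2(\log k)/c\leq\Lambda/2 .
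\end{equation*}
Thus Lemma \ref{product} applies. Finally, $\nu\asymp D'$ and $q\asymp D/D'\leq\log\lambda$. It follows that $\ell\lesssim\lambda q^{-1/p}$, and that $\nu/\ell\gtrsim\lambda^{-1}D'(D/D')^{1/p}$, which is (\ref{lower}).
\end{proof}

\section{Layer parameters}

The examples so far control only the first layer parameter. The remaining ones can be prescribed.

\begin{lemma}\label{prescribe}
Suppose that $\lambda\geq2$, and that numbers $\lambda r=t_1<t_2<\dots<t_m$ are given.
\begin{itemize}
\item[1)] Suppose that $X\subset Y$ satisfies (\ref{hyp}), respectively (I), and that $t_1(X)\geq\lambda r$. Then there is a pair $X'\subset Y'$ which satisfies the same condition and has the same ratio, such that the layer parameters of $X'$ are exactly $t_1,\dots,t_m$.
\item[2)] Suppose that $X\subset Y$ is Euclidean, satisfies (\ref{hyp}), and has $t_1(X)\geq2\lambda r$. Then there is a pair $X'\subset Y'$ in some Euclidean space which satisfies (\ref{hyp}), such that $X'$ has these layer parameters and $|Y'|/|X'|\geq\sqrt{|Y|/|X|}$.
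\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $m=1$.

For 1), replace the metric by $\min\{d,t_1\}$. The complexes for $X$ and $Y$ at densities $j\leq k$ are unchanged at parameters below $t_1$, and are full simplices from $t_1$ on. Both (\ref{hyp}) and (I) are preserved.

For 2), set $T=0.9\,t_1$. The Gaussian kernel is positive definite \cite{schoenberg}, so there are Euclidean vectors $\psi(y)$, $y\in Y$, of length $T$ such that
\begin{equation*}
 \|\psi(y)-\psi(y')\|^2=2T^2\big(1-e^{-\|y-y'\|^2/(2T^2)}\big).
\end{equation*}
The map $\psi$ is injective and does not increase distances. It takes distances of at least $2t_1$ to distances greater than $t_1$. Add to both $\psi(X)$ and $\psi(Y)$ the same $k$ vectors of length $\sqrt{t_1^2-T^2}$, in $k$ new orthogonal directions, to obtain $X'\subset Y'$.

Condition (\ref{hyp}) persists, since the new points can be matched to themselves. Each new point is at distance exactly $t_1$ from each old one. Open balls of radius $t_1$ in $X'$ therefore have at most $k$ points, while $L_{t_1,k}(X')$ is connected and has vertex set $X'$. Since $k<|X|$, the new ratio is at least $\frac12(1+|Y|/|X|)\geq\sqrt{|Y|/|X|}$.

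For general $m$, take the product of the pair just constructed with a set $\{a_1,\dots,a_m\}\subset\R$, where $a_i-a_{i-1}=t_i$. Use the Euclidean formula for the product metric. Condition (\ref{hyp}) is checked one copy at a time. So is (I) for $s<t_1$, and for $s\geq t_1$ every marked point is a vertex. The $m$ copies of the marked set appear as whole components at $t_1$, and they merge at $t_2,\dots,t_m$.
\end{proof}

We can choose the $t_i$ to satisfy (\ref{gap}). Also, $\Phi_n(k,2\lambda)\asymp\Phi_n(k,\lambda)$ if $\lambda\geq3$ and $k\geq4\lambda$. Lemma \ref{prescribe} and Theorem \ref{uniform} therefore imply the following:

\begin{corollary}
For $\lambda\geq2$, the numbers $\rho(k,\lambda)$ and $\rho^{\ast}(k,\lambda)$ do not change if $X$ is required to satisfy (\ref{gap}). For $\lambda\geq3$ and $k\geq4\lambda$, the supremum of $\log(|Y|/|X|)$ over Euclidean pairs of all dimensions that satisfy (\ref{hyp}), (\ref{gap}) and $t_1(X)\geq\lambda r$ is of order
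\begin{equation*}
 \frac1\lambda\sqrt{\frac{\log(k/\lambda)\,\log k}{\log\lambda}} .
\end{equation*}
\end{corollary}

\end{document}
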